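\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Polynomial Quantum Speedup for Escaping from\\ Saddle Points of Gaussian Averages in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that quantum wave packets give a polynomial speedup in $1/\epsilon$ for high-dimensional nonconvex optimization. Let $F(x)=\E f(x,\xi)$, where $x\in\R^n$, $\xi\sim\mathcal N(0,I/n)$, and $\nabla_xf$ has $O(1/\delta)$ bounded derivatives. Our quantum algorithm finds an $\epsilon$-approximate second-order stationary point of $F$ with $\tilde O(\epsilon^{-2-\delta}+\epsilon^{-2}\log^2n)$ gradient queries to $f$. We prove that classical algorithms need $\Omega(\epsilon^{-3})$ queries, even if they receive Hessians and $F$ is the Gaussian smoothing of an exactly computable function. For convex $F$, the quantum cost is $\tilde O(\epsilon^{-1-\delta})$ and the classical cost is $\Omega(\epsilon^{-2})$. The main ingredient is an algorithm that estimates the mean of a smooth vector-valued function of $\xi$ to Euclidean error $\eta$ with $\tilde O(\eta^{-1-\delta})$ queries, independently of $n$. For general random vectors, a quadratic speedup is known to cost a factor $\sqrt n$. We avoid this factor by coupling a Gaussian wave packet adiabatically to a pointer.
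\end{abstract}

\section{Introduction}
A basic task in nonconvex optimization is to escape from saddle points. For a function $F\colon\R^n\to\R$ with 1-Lipschitz Hessian, this means finding an $\epsilon$-approximate second-order stationary point, that is, a point $x$ with
\begin{equation}\label{eq:sosp}
\|\nabla F(x)\|\le\epsilon,\qquad \lambda_{\min}(\nabla^2F(x))\ge-\sqrt\epsilon .
\end{equation}
In applications $n$ is far larger than $1/\epsilon$, so the algorithms of interest depend at most polylogarithmically on $n$ \cite{JNJ}.

Zhang, Leng, and Li \cite{ZLL} introduced quantum dynamics into this problem. They released a Gaussian wave packet at a saddle point to reduce the power of $\log n$ in the complexity, and asked whether quantum algorithms can also improve the dependence on $1/\epsilon$. Later work has been discouraging in high dimension. The gain in $\log n$ is available classically \cite{ZL21}. The classical lower bounds for stationary points extend to quantum algorithms, including the bound $\Omega(\epsilon^{-3})$ for mean-squared smooth stochastic gradients \cite{ZL23}. The known speedups in $1/\epsilon$ for stochastic optimization pay a power of $n$ \cite{SZ}. They inherit it from mean estimation: for a general random vector in $\R^n$ with unit variance, error $\eta$ costs $\tilde\Theta(\min\{\eta^{-2},\sqrt n/\eta\})$ quantum queries \cite{Hei,CHJ}.

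These stochastic lower bounds let a sample depend arbitrarily on its random seed. Often, however, the seed is Gaussian and enters smoothly, as in randomized smoothing, weight perturbation, and reparameterized gradients. We therefore study
\begin{equation}\label{eq:F}
F(x)=\E_{\xi\sim\gamma}f(x,\xi),\qquad \gamma=\mathcal N(0,I_n/n),
\end{equation}
where the seed is scaled to have length about one. We assume that $F$ is finite and that\footnote{Other constant bounds reduce to these by rescaling. Derivatives are measured in the Euclidean operator norm. Implied constants may depend on $p$ but never on $n$. The notation $\tilde O$ in our bounds hides logarithms of the accuracy, and no factor depending on $n$.}
\begin{itemize}
\item $f$ is \emph{$p$-smooth}: the map $g=\nabla_xf$ is $C^p$ in $(x,\xi)$, and $\|D^jg\|\le1$ for $1\le j\le p$;
\item the initial gap is bounded: $F(0)-\inf F\le1$.
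\end{itemize}
The variance of $g(x,\xi)$ can be of order one and spread evenly over all $n$ directions. An important special case is $f(x,\xi)=\varphi(x+\xi)$. Then $F$ is the Gaussian smoothing of $\varphi$, or equivalently the mean potential energy of a wave packet centered at $x$.

\subsection{Contributions}
We use the quantum gradient oracle
\begin{equation}\label{eq:oracle}
|x\rangle|\xi\rangle|0\rangle\longmapsto|x\rangle|\xi\rangle|g(x,\xi)\rangle
\end{equation}
and its inverse. As in \cite{ZLL,SZ}, registers hold real numbers and only queries are counted.

\begin{theorem}[Main result, informal]
For every $\delta>0$ there is $p=O(1/\delta)$ such that, for $p$-smooth $f$, a quantum algorithm finds a point satisfying \eqref{eq:sosp} with $\tilde O(\epsilon^{-2-\delta}+\epsilon^{-2}\log^2n)$ queries. For every $n\ge\epsilon^{-6}$, classical algorithms need $\Omega(\epsilon^{-3})$ queries, even when $f(x,\xi)=\varphi(x+\xi)$ and they receive exact values, gradients, and Hessians of $\varphi$.
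\end{theorem}

This answers the question of \cite{ZLL} affirmatively for Gaussian averages. We claim no speedup when the oracle evaluates $F$ itself. Table~\ref{tab} also lists our results for convex optimization and mean estimation.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Task & Reference & Queries & Model\\ \hline
Mean, error $\eta$ & \cite{CHJ} & $\tilde O(\sqrt n/\eta)$ & quantum\\
 & Theorem~\ref{thm:mean} & $\tilde O(\eta^{-1-\delta})$ & quantum\\
 & Theorem~\ref{thm:lower} & $\Omega(\eta^{-2})$ & classical\\ \hline
Convex minimization & \cite{SZ} & $\tilde O(\min\{n^{5/8}\epsilon^{-3/2},n^{3/2}\epsilon^{-1}\})$ & quantum\\
 & Theorem~\ref{thm:convex} & $\tilde O(\epsilon^{-1-\delta})$ & quantum\\
 & Theorem~\ref{thm:lower} & $\Omega(\epsilon^{-2})$ & classical\\ \hline
First-order stationarity & \cite{SZ} & $\tilde O(\sqrt n\,\epsilon^{-5/2})$ & quantum\\
Second-order stationarity & Theorem~\ref{thm:sosp} & $\tilde O(\epsilon^{-2-\delta}+\epsilon^{-2}\log^2n)$ & quantum\\
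Either & Theorem~\ref{thm:lower} & $\Omega(\epsilon^{-3})$ & classical\\ \hline
\end{tabular}
\caption{Query bounds for \eqref{eq:F}. The cited algorithms do not need smoothness in the seed.}\label{tab}
\end{table}

The speedup comes from a property of the harmonic oscillator. Its ground state is a wave packet with position distribution $\gamma$. Multiplying this state by a function $G$ sends the degree-$k$ Hermite component of $G$ to energy level $k$, where it oscillates with frequency $k$. Only the mean of $G$ has frequency zero. So the time average of the observable $G$ has no fluctuation in the ground state, in any coordinate. A classical oscillator does not have this property, since the average of $G$ along an orbit depends on the orbit.

We record the time average in the momentum of an $n$-dimensional pointer. The difficulty is that the pointer disturbs the packet. With a number of queries independent of $n$, the state can become nearly orthogonal to its adiabatic approximation, so estimates of the distance between states are useless. We instead track a first-order differential operator that almost annihilates the state. The resulting error obeys a Gr\"onwall inequality with no dependence on $n$, and it directly controls the reading of the pointer.

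Two features are worth noting.
\begin{itemize}
\item \emph{Simple dynamics.} The quantum part alternates oracle phases with free oscillation and ends with a momentum measurement. It uses no amplitude amplification.
\item \emph{A classical outer loop.} The quantum part returns a classical vector, so it can replace a minibatch average in other gradient methods.
\end{itemize}

\subsection{Related Work}
Classically, SPIDER \cite{FLLZ} with the negative curvature search of \cite{AL} achieves \eqref{eq:sosp} with $\epsilon^{-3}$ stochastic gradients, up to logarithms. Matching lower bounds \cite{ACD1,ACD2} use Bernoulli seeds, and so do not apply to \eqref{eq:F}. Our lower bound takes the hidden chain and soft projection from \cite{CDHS}, and the idea of placing noise at the end of the discovered chain from \cite{ACD1}. Its noise is a planted Gaussian tensor, in the spirit of the planted matrices of \cite{SER}.

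Quantum speedups for stochastic optimization were developed in \cite{SZ,OLMW,MOSZ,LLAZL}, with polynomial dependence on $n$. For nonsmooth convex optimization there is no dimension-free speedup \cite{GKNS}. Schr\"odinger dynamics has been used as an optimizer in \cite{LHLW,CHW,BLZ}, with the decision variable as the position. In our algorithm the position is the random seed.

Reading an expectation value by weak adiabatic coupling to a gapped system is the \emph{protective measurement} of Aharonov, Anandan, and Vaidman \cite{AAV}. Reading a vector from a linear phase is Jordan's method \cite{Jor}, also used in \cite{CHJ}. Our analysis draws on high-order adiabatic expansions \cite{Nen} and the modulated energy method \cite{Bre}. Adiabatic errors independent of system size were obtained for spin lattices in \cite{BDF} using spatial locality, which is absent here.

\subsection{Open Questions}
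\begin{itemize}
\item How much smoothness is needed? Our speedup for optimization begins at $p=11$, and our constants grow rapidly with $p$. Is there a speedup when $g$ is only Lipschitz?
\item Is $\epsilon^{-2}$ the optimal quantum rate for \eqref{eq:sosp}? We show that the limiting exponent is optimal only for mean estimation (Remark~\ref{rem:opt}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:mean} gives the mean estimator, and Section~\ref{sec:opt} applies it to optimization. Section~\ref{sec:lower} proves the classical lower bounds. Auxiliary lemmas are in Appendix~\ref{app}.

\section{Mean Estimation by Quantum Simulation}\label{sec:mean}
From now on fix an integer $K\ge3$ and put $\delta=2/K$. In this section, $C$ denotes constants that depend only on $K$.

\begin{theorem}\label{thm:mean}
Let $G\colon\R^n\to\R^n$ satisfy $\|D^jG\|\le1$ for $1\le j\le 2K+4$, and let $\mu=\E_\gamma G$. For $\eta,\beta\in(0,1/2]$, a quantum algorithm making $\tilde O(\eta^{-1-\delta})\log(1/\beta)$ queries to $G$ returns $\hat\mu$ with $\|\hat\mu-\mu\|\le\eta$ with probability at least $1-\beta$.
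\end{theorem}

\subsection{The Kicked Harmonic Oscillator}
Put $\hbar=1/n$. We divide wave functions by the square root of the density of $\gamma$, so that states lie in $L^2(\gamma)$. The Gaussian wave packet becomes the constant function $1$, and the oscillator Hamiltonian $-\hbar\Delta+\|q\|^2/(4\hbar)-n/2$ becomes
\[
\cL=-\hbar\Delta_q+q\cdot\nabla_q .
\]
Evolving under $\cL$ costs no queries.

Fix a smooth function $b$ supported in $(1/4,3/4)$ with $\int b=1$. Let $\chi(q)$ be a fixed smooth function of $\|q\|^2$, equal to $1$ for $\|q\|\le3$ and to $0$ for $\|q\|\ge4$. For a pointer position $y\in\R^n$, put $V(q,y)=\ip{y}{G(q)}$. Given an integer $J$, let $\zeta=J^{-1/2}$. A \emph{block} of strength $s\in[0,1]$ is the unitary
\begin{equation}\label{eq:block}
U_s(y)=\prod_{j=1}^{J}\Big(e^{i\tau_j\chi V/\hbar}\,e^{-i\zeta\cL}\Big),\qquad \tau_j=s\zeta^2b(j/J),
\end{equation}
where the factor $j=1$ acts first. Thus the packet oscillates for time $1/\zeta$ and receives a kick at each time $j\zeta$. A kick, controlled on $y$, takes two queries. Reversing the signs of all exponents implements the complex conjugate $\overline{U_s(y)}$.

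The pointer starts in the unit vector of $L^2(\R^n,dy)$ given by
\[
\phi(y)=\prod_{i=1}^n n^{1/4}\cos(\pi\sqrt n\,y_i/2)\,\mathbf 1\{|y_i|\le n^{-1/2}\}.
\]
It is supported in the unit ball, and $\|\hbar\nabla\phi\|=\pi/2$.

To cancel the nonlinear response of the packet we use Richardson extrapolation. Let $a_k=\frac{K!}{k}\binom Kk$, which is a positive integer for $1\le k\le K$. The forward difference formula shows that every polynomial $\nu$ of degree at most $K$ with $\nu(0)=0$ satisfies
\begin{equation}\label{eq:rich}
\sum_{k=1}^K(-1)^{k-1}a_k\,\nu(k/K)=(K-1)!\,\nu'(0).
\end{equation}

\begin{algorithm}[ht]
\caption{MeanEstimation$(G,M,J)$.}\label{alg:mean}
Query $G_0=G(0)$ and replace $G$ by $G-G_0$\;
Prepare the pointer in the state $\phi$\;
\For{$k=1,\dots,K$}{
Repeat $Ma_k$ times: prepare a fresh packet in the state $1$, and apply $U_{k/K}(y)$ if $k$ is odd and $\overline{U_{k/K}(y)}$ if $k$ is even\;}
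Measure the momentum $P=-i\hbar\nabla_y$ and output $G_0+P/(M(K-1)!)$\;
\end{algorithm}

\subsection{Effect of a Block on the Pointer}
Throughout this subsection, $G$ satisfies the hypothesis of Theorem~\ref{thm:mean} and $G(0)=0$. We also assume that $G$ is $C^\infty$ and that each higher derivative is bounded, by a constant that will not enter any estimate. All states are then smooth in $y$ and correspond to Schwartz functions of $q$, which justifies the differentiations below. Norms of states are taken in $L^2(\gamma)$ at a fixed $y$ with $\|y\|\le1$. Vector components are combined in the Euclidean norm.

\begin{proposition}\label{prop:block}
Let $J\ge C$ and $\psi_s=U_s(y)1$. For each $y$ there is a polynomial $\nu_y\colon\R\to\R^n$ of degree at most $K$, with $\nu_y(0)=0$ and $\nu_y'(0)=\mu$, such that
\[
\big\|(-i\hbar\nabla_y-\nu_y(s))\psi_s\big\|\le C(\zeta^K+e^{-n/2})\qquad\text{for all }s\in[0,1].
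\]
\end{proposition}

The proof has two parts: a stability estimate, and the construction of an approximate phase. Write $z=(q,y)$. For a complex function $S(t,z)$ and a state $\psi$, define the \emph{residual} and the \emph{defect}
\[
R=\partial_tS+i\cL S+\nabla_qS\cdot\nabla_qS,\qquad d=(d_q,d_y)=(\hbar\nabla_z-i\nabla_zS)\psi .
\]
The dot product is bilinear. The function $e^{iS/\hbar}$ solves $i\partial_t\psi=\cL\psi$ exactly when $R=0$, and it has defect zero.

\begin{lemma}\label{lem:defect}
Let $i\partial_t\psi=\cL\psi$ on $[t_1,t_2]$. Let $S$ be smooth, and independent of $q$ outside a ball. Then
\[
\|d(t_2)\|\le\|d(t_1)\|+\int_{t_1}^{t_2}\Big(2\sup_q\|\nabla_z\nabla_qS\|\,\|d\|+\|(\nabla_zR)\psi\|\Big)dt .
\]
\end{lemma}
\begin{proof}
Let $\partial_j$ be the derivative in one coordinate of $z$. Then $\partial_j\cL=(\cL+\iota_j)\partial_j$, where $\iota_j=1$ for a coordinate of $q$ and $\iota_j=0$ for a coordinate of $y$. Put $\mathcal D_j=i\partial_t-\cL-\iota_j$. We have $\mathcal D_j\partial_j\psi=0$ and
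\[
\mathcal D_j\partial_jS=i\partial_j(R-\nabla_qS\cdot\nabla_qS).
\]
The product rule gives $\mathcal D_j(u\psi)=(\mathcal D_ju)\psi+2\hbar\nabla_qu\cdot\nabla_q\psi$. Taking $u=\partial_jS$, we obtain
\[
\mathcal D_jd_j=-2i\,\nabla_q\partial_jS\cdot d_q+(\partial_jR)\psi .
\]
Each $\cL+\iota_j$ is self-adjoint, so Duhamel's formula for the vector $d$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:phase}
There is a function $S(t,z)$ on $0\le t\le1/\zeta$, smooth between the times $j\zeta$ and independent of $q$ for $\|q\|\ge4$, with the following properties.
\begin{enumerate}
\item $S(0,\cdot)=0$, and $S$ jumps by $\tau_j\chi V$ at time $j\zeta$.
\item $S(1/\zeta,q,y)=c(s,y)$ does not depend on $q$. It is a polynomial in $s$ of degree at most $K$, with constant term $0$ and linear term $s\ip y\mu$.
\item Between jumps, $\|\nabla_qS\|$, $\|\nabla_z\nabla_qS\|$, and $\|\nabla_zR\|$ are at most $C\zeta$. For $\|q\|\le3$ we have $\|\nabla_zR\|\le C\zeta^{K+1}$.
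\end{enumerate}
\end{lemma}
\begin{proof}
We use a slow time $\sigma=\zeta t\in[0,1]$ and a fast time $\theta=t/\zeta-\lfloor t/\zeta\rfloor$. Between jumps, $\partial_t=\zeta^{-1}\partial_\theta+\zeta\partial_\sigma$. Let $\E$ denote the average over $q\sim\gamma$. Let $\cL^{-1}u$ denote the mean-zero solution $w$ of $\cL w=u-\E u$ (Lemma~\ref{lem:calc}).

\emph{Construction.} We define functions $W_m(\sigma,\theta,z)$, $\tilde W_m(\sigma,\theta,z)$, and $E_m(\sigma,y)$. Start from $W_0=\tilde W_1=0$. For $m=1,\dots,K$, set in order
\begin{align*}
Q_m&=\partial_\sigma W_{m-1}+\sum_{l=1}^{m-1}\nabla_qW_l\cdot\nabla_qW_{m-l},&
Y_m&=\mathbf 1_{m=1}\,sb(\sigma)V-\int_0^1Q_m\,d\theta,\\
E_{m-1}&=\E Y_m,& W_m&=\tilde W_m-i\cL^{-1}Y_m,
\end{align*}
and define $\tilde W_{m+1}$ by
\begin{equation}\label{eq:rec}
\partial_\theta\tilde W_{m+1}=-(i\cL W_m+Q_m+E_{m-1}),\qquad\int_0^1\tilde W_{m+1}\,d\theta=0 .
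\end{equation}
Finally put
\[
W=\sum_{m=1}^K\zeta^mW_m+\zeta^{K+1}\tilde W_{K+1},\qquad E=\sum_{m=0}^{K-1}\zeta^mE_m,\qquad S=\chi W+\int_0^\sigma E\,d\sigma' .
\]

\emph{Jumps and endpoints.} Since $\int_0^1i\cL W_m\,d\theta=Y_m-E_{m-1}$, integrating \eqref{eq:rec} gives
\[
\tilde W_{m+1}|_{\theta=0}-\tilde W_{m+1}|_{\theta=1}=\mathbf 1_{m=1}\,sbV .
\]
The functions $W_m-\tilde W_m$ do not depend on $\theta$. So $S$ jumps by $\zeta^2sb(j/J)\chi V$ at time $j\zeta$. The recursion is local in $\sigma$, so $W$ vanishes outside the support of $b$. This proves property 1, and shows that $c=\int_0^1E\,d\sigma$.

By induction, $W_m$ and $E_{m-1}$ are polynomials in $s$ of degree at most $m$ with no constant term. We have $E_0=sb\ip y\mu$. For $m\ge2$, the identity $\E\int_0^1W_{m-1}\,d\theta=0$ shows that only the products in $Q_m$ contribute to $E_{m-1}$. These are divisible by $s^2$, which proves property 2.

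\emph{Bounds.} We use the classes $\cC^r$ of Appendix~\ref{app:calc}. Their members have $r$ derivatives in $z$ bounded by $C(1+\|q\|)^C$. Since $\|G(q)\|\le\|q\|$, we have $V\in\cC^{2K+4}$. By Lemma~\ref{lem:calc}, a product of gradients loses one derivative, $\cL^{-1}$ loses at most one, and $\cL$ loses two. By induction, $W_m$, $\tilde W_m$, their $\theta$-derivatives, and $E_{m-1}$ lie in $\cC^{2K+5-2m}$. In particular, every coefficient that we use lies in $\cC^3$.

The cutoff $\chi$ removes the growth in $q$. Moreover $W=O(\zeta)$, and $\partial_\theta W=O(\zeta^2)$ because $\tilde W_1=0$. This gives the three bounds $C\zeta$. For $\|q\|\le3$,
\[
\zeta R=\partial_\theta W+\zeta(i\cL W+\nabla_qW\cdot\nabla_qW)+\zeta^2(\partial_\sigma W+E).
\]
The right side is a polynomial in $\zeta$ with coefficients in $\cC^1$. By \eqref{eq:rec}, its coefficients vanish through order $\zeta^{K+1}$. This proves the last bound.
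\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let $\psi(t)$ be the state during the block, and take $S$ from Lemma~\ref{lem:phase}. Initially $d=0$. At a kick, $\psi$ is multiplied by $e^{i\tau_j\chi V/\hbar}$ and $S$ increases by $\tau_j\chi V$. Hence $d$ is multiplied by the same phase, and its norm is unchanged.

For $J$ large we have $\|\nabla_qS\|\le1/8$. Lemma~\ref{lem:tail} then bounds the part of $\psi$ outside the ball of radius $3$, and gives
\[
\|(\nabla_zR)\psi\|\le C\zeta^{K+1}+C\zeta\|\mathbf 1_{\|q\|>3}\psi\|\le C\zeta\big(\zeta^K+\|d\|+e^{-n/2}\big).
\]
The block lasts for time $1/\zeta$. Lemma~\ref{lem:defect} and Gr\"onwall's inequality therefore give $\|d(1/\zeta)\|\le C(\zeta^K+e^{-n/2})$. The $y$-components of this estimate say that
\[
\|(-i\hbar\nabla_y-\nabla_yc)\psi_s\|\le C(\zeta^K+e^{-n/2}).
\]
Since $\|\psi_s\|=1$ for every $y$, the vector $\ip{\psi_s}{-i\hbar\nabla_y\psi_s}$ is real. Thus $\operatorname{Im}\nabla_yc$ obeys the same bound, and we may take $\nu_y(s)=\operatorname{Re}\nabla_yc(s,y)$.
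\end{proof}

\subsection{Proof of the Speedup for Mean Estimation}
\begin{proof}[Proof of Theorem~\ref{thm:mean}]
First let $G$ be as in the previous subsection. Before the measurement, the state of Algorithm~\ref{alg:mean} is $\Psi(y)=\phi(y)\bigotimes_r\psi^{(r)}(y)$, where each factor is some $\psi_{k/K}$ or its conjugate. A conjugated factor satisfies Proposition~\ref{prop:block} with $-\nu_y$ in place of $\nu_y$. By \eqref{eq:rich}, the vectors $\pm\nu_y(k/K)$ of all the factors sum to $M(K-1)!\,\mu$ for every $y$. The product rule gives
\[
\big\|(P-M(K-1)!\,\mu)\Psi\big\|\le\pi/2+CM(\zeta^K+e^{-n/2}),
\]
where the norm now includes integration over $y$. The components of $P$ commute. So the root mean square error of the output is at most
\[
C(M^{-1}+J^{-K/2}+e^{-n/2}).
\]
If $n\ge C\log(1/\eta)$, take $M=\lceil C/\eta\rceil$ and $J=\lceil C\eta^{-2/K}\rceil$. The error is then at most $\eta/6$ with probability $0.95$, and the cost is $O(MJ)=O(\eta^{-1-\delta})$.

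A general $G$ is the uniform limit of its mollifications, which satisfy the same derivative bounds. The final states of the algorithm converge in norm along this limit, and so do $G(0)$ and $\mu$. Hence the error for $G$ is at most $\eta/3$ with probability $0.9$.

If $n<n_0=\lceil C'\log(1/\eta)\rceil$, apply this result in dimension $n_0$ to
\[
\tilde G(q)=n_0^{-K-2}\Big(G\big(\sqrt{n_0/n}\,(q_1,\dots,q_n)\big),0\Big)
\]
with accuracy $\eta n_0^{-K-2}$. This map satisfies the derivative bounds, and the condition on the dimension holds when $C'$ is large. The cost grows by a power of $\log(1/\eta)$.

Finally, repeat $O(\log(1/\beta))$ times and return an estimate within $2\eta/3$ of more than half of the estimates.
\end{proof}

\begin{remark}\label{rem:opt}
No bound valid for all $n$ has exponent less than $1$, by the argument of \cite{Nov}. Fix $n$ and the number $p$ of bounded derivatives. Divide the unit cube into $N$ equal subcubes, and let $N$ bits decide which of them contain a bump with Gaussian integral $c_{n,p}N^{-1-p/n}$. Estimating the mean to a third of this amount determines the parity of the bits, which takes $\Omega(N)$ queries \cite{BBC}. The cost is thus $\Omega_{n,p}(\eta^{-n/(n+p)})$.
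\end{remark}

\section{Escaping from Saddle Points by Quantum Mean Estimation}\label{sec:opt}
In this section $f$ is $(2K+5)$-smooth. In particular, $\|D^jF\|\le1$ for $j=2,3,4$.

\subsection{Tracking the Gradient along a Path}
We estimate differences of gradients, as in SPIDER \cite{FLLZ}, and arrange them in a binary tree, as in \cite{ABG}.

\begin{lemma}\label{lem:track}
Let $\eta\le1/2$ and $T\le\operatorname{poly}(1/\eta)$. Let $x_0,x_1,\dots$ be an adaptively chosen path with at most $T$ steps and total length $L$. On receiving each $x_t$, we can output $g_t$ so that, with probability $0.95$, $\|g_t-\nabla F(x_t)\|\le\eta$ for all $t$. The total number of queries is
\[
\tilde O\big(\eta^{-\delta}\,(T+(1+L)/\eta)\big).
\]
\end{lemma}
\begin{proof}
Let $h=\lfloor\log_2T\rfloor+2$. Every call to Theorem~\ref{thm:mean} will have error $\eta/h$ and failure probability $1/(20(T+1))$. Obtain $g_0$ by one call. For $t\ge1$, let $t'$ be $t$ with its lowest nonzero binary digit cleared. Set $g_t$ equal to $g_{t'}$ plus an estimate of the mean of
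\[
G_t(\xi)=g(x_t,\xi)-g(x_{t'},\xi).
\]
Each $g_t$ is a sum of at most $h$ estimates, which gives the error bound.

The derivatives of $G_t$ of orders $1,\dots,2K+4$ are at most $\lambda_t=\min\{2,\|x_t-x_{t'}\|\}$. After rescaling, the call costs $\tilde O((1+\lambda_t/\eta)^{1+\delta})\le\tilde O(\eta^{-\delta}(1+\lambda_t/\eta))$. Each step of the path lies in at most $h$ of the intervals $(t',t]$, so $\sum_t\lambda_t\le hL$.
\end{proof}

\subsection{Finding a Second-Order Stationary Point}
At points with small gradient we call the classical routine NegativeCurvature of Appendix~\ref{app:neon}. With $O(\epsilon^{-1}\log^2(n/\beta))$ queries and failure probability $\beta$, it either certifies $\nabla^2F(x)\succeq-\sqrt\epsilon I$ or returns a unit vector $v$ with $v^T\nabla^2F(x)v\le-0.4\sqrt\epsilon$. As observed in \cite{YXG}, a bounded fourth derivative permits a long step along $v$.

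\begin{algorithm}[ht]
\caption{Gradient Descent with Quantum Mean Estimation.}\label{alg:sosp}
$x_0\leftarrow0$\;
\For{$t=0,1,\dots$}{
Obtain $g_t$ from Lemma~\ref{lem:track} with $\eta=\epsilon/4$\;
\eIf{$\|g_t\|>3\epsilon/4$}{$x_{t+1}\leftarrow x_t-\frac\epsilon2\,g_t/\|g_t\|$ (gradient step)\;}{
Run NegativeCurvature at $x_t$, and output $x_t$ if it gives a certificate\;
$x_{t+1}\leftarrow x_t\pm\epsilon^{1/4}v$ with a uniformly random sign (curvature step)\;}
Abort after $\lceil80/\epsilon^2\rceil$ gradient steps or $\lceil70/\epsilon\rceil$ curvature steps\;}
\end{algorithm}

\begin{theorem}\label{thm:sosp}
For $\epsilon\le1/2$, Algorithm~\ref{alg:sosp} outputs a point satisfying \eqref{eq:sosp} with probability at least $2/3$, using $\tilde O(\epsilon^{-2-\delta})+O(\epsilon^{-2}\log^2(n/\epsilon))$ queries to \eqref{eq:oracle}.
\end{theorem}
\begin{proof}
Take $\beta$ to be a small multiple of $\epsilon$, so that all subroutines succeed with probability at least $0.9$. In that event, any output satisfies \eqref{eq:sosp}.

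While the subroutines are correct, a gradient step changes $F$ by at most $-\epsilon^2/4+\epsilon^2/8=-\epsilon^2/8$. In a curvature step, the odd Taylor terms cancel on average over the sign. The expected change is therefore at most $-0.2\epsilon+\epsilon/24\le-\epsilon/7$. Let $n_1$ and $n_2$ count the two kinds of steps. Stop the process at termination or just before the first use of an incorrect answer. Then
\[
F(x_t)-\inf F+n_1\epsilon^2/8+n_2\epsilon/7
\]
is a nonnegative supermartingale that starts at most at $1$. An abort requires it to reach $10$, which has probability at most $0.1$.

The path has $O(\epsilon^{-2})$ steps and length $O(1/\epsilon)$, so Lemma~\ref{lem:track} uses $\tilde O(\epsilon^{-2-\delta})$ queries. There are $O(1/\epsilon)$ calls to NegativeCurvature.
\end{proof}

With sample averages in place of Theorem~\ref{thm:mean}, tracking costs $\tilde O(T+(1+L)/\eta^2)$. The same algorithm then has classical cost $\tilde O(\epsilon^{-3}+\epsilon^{-2}\log^2n)$, so the lower bound of Section~\ref{sec:lower} is tight up to logarithms.

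\subsection{Convex Objectives}
\begin{theorem}\label{thm:convex}
Suppose that $F$ is convex and has a minimizer $x^*$ with $\|x^*\|\le1$. With $\tilde O(\epsilon^{-1-\delta})$ queries, a quantum algorithm finds $x$ with $F(x)-F(x^*)\le\epsilon$ with probability at least $2/3$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:track} with $T=\lceil25/\epsilon\rceil$ and $\eta=1/T$. Starting from $0$, set $x_{t+1}=x_t-g_t$. Stop when $\|g_t\|\le4\eta$ or $t=T$. Assume that all estimates are correct.

The map $x\mapsto x-\nabla F(x)$ is nonexpansive, so $\|x_t-x^*\|\le1+t\eta\le2$. Hence $\Delta_t=F(x_t)-F(x^*)$ is at most $2(\|g_t\|+\eta)$. At an early stop this is at most $10\eta\le\epsilon$. At every step taken,
\[
\Delta_t-\Delta_{t+1}\ge\|g_t\|^2/4,\qquad\|g_t\|\ge\max\{2\Delta_t/5,4\eta\}.
\]
Thus $\Delta_{t+1}\le\Delta_t-\Delta_t^2/25$, which gives $\Delta_T\le25/T\le\epsilon$. The same inequalities give
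\[
\|g_t\|\le20\,\frac{\Delta_t-\Delta_{t+1}}{\Delta_t+10\eta}\le20\log\frac{\Delta_t+10\eta}{\Delta_{t+1}+10\eta}.
\]
So the path has length $O(\log(1/\epsilon))$, and Lemma~\ref{lem:track} gives the stated cost. We abort if that budget is exceeded.
\end{proof}

\section{Classical Lower Bounds}\label{sec:lower}
A classical query now returns the value, gradient, and Hessian of $f$, in all variables, at any chosen $(x,\xi)$. Algorithms are randomized and adaptive, and must succeed with probability $2/3$.

\begin{theorem}\label{thm:lower}
Fix $p$. For all sufficiently small $\epsilon$ and every $n\ge\epsilon^{-6}$, the following hold for $p$-smooth $f$ with $F(0)-\inf F\le1$.
\begin{enumerate}
\item Estimating $\nabla F(0)$ to error $\epsilon$ takes $\Omega(\epsilon^{-2})$ classical queries. So does the convex problem of Theorem~\ref{thm:convex}.
\item Finding $x$ with $\|\nabla F(x)\|\le\epsilon$ takes $\Omega(\epsilon^{-3})$ classical queries, even if $f(x,\xi)=\varphi(x+\xi)$.
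\end{enumerate}
\end{theorem}

We build instances with a small parameter $a$ in dimension $n\ge a^{-6}$. Their smoothness bounds and gap are at most a constant $C_p$, and they are hard at accuracy $ca$ for an absolute constant $c$. Dividing by $C_p$ and taking $a=C_p\epsilon/c$ gives the theorem. Below, $o(1)$ refers to $a\to0$, and the output of an algorithm counts as its last query.

In any dimension, let $\rho$ be a smooth radial map that is the identity on the ball of radius $3$, with $\|\rho\|\le4$ and $\|D\rho\|\le1$. Take its radial profile to be fixed, and constant beyond radius $4$. Its derivatives of every order are then bounded independently of the dimension.

\subsection{Hiding a Vector in Smooth Noise}
Let $u\in\R^m$ and $A\in\R^{m\times m\times m}$ have independent $\mathcal N(0,1/m)$ entries. Define the trilinear form
\[
B(v,z,z')=A(v,z,z')+a\ip uv\ip z{z'} .
\]
Let $\tr A$ be the vector with entries $\sum_iA_{kii}$. Call $(u,A)$ \emph{typical} if
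\[
0.99\le\|u\|\le1.01,\qquad\|\tr A\|\le2\sqrt m,\qquad\|A\|\le C.
\]
Gaussian concentration and a net of the sphere show that this holds with probability $1-e^{-\Omega(m)}$.

To \emph{reveal} a subspace $Z\subseteq\R^m$ means to disclose the projection $\Pi_Zu$ and the values of $B$ on all triples with at least one argument in $Z$. If $v,z\in Z$, this determines $B(\rho(v),\rho(z),\rho(z))$ and its first two derivatives, since one argument always remains undifferentiated. The same is true with $v$ in place of $\rho(v)$.

\begin{lemma}\label{lem:hide}
Let $m\ge a^{-2}$ and $N=\lfloor a^{-2}/1024\rfloor$. If an algorithm adaptively reveals increasing subspaces, ending with $Z$ of dimension at most $2N$, then $\Pr[\|\Pi_Zu\|\ge1/8]\le1/4$.
\end{lemma}
\begin{proof}
The observations are linear in the Gaussian pair $(u,A)$. Each is chosen using only earlier observations and independent randomness. So the posterior is the same as if the final subspace had been fixed in advance.

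Let $k=\dim Z$, and use an orthonormal basis whose first $k$ vectors span $Z$. For $i>k$, the only observations involving $u_i$ are $A_{ijj}+au_i$ for $j\le k$. Its posterior variance is therefore $1/(m(1+a^2k))$. Since $\E\|u\|^2=1$,
\[
\E\|\Pi_Zu\|^2\le1-\frac{m-2N}{m(1+2Na^2)}\le\frac{2N}m+2Na^2\le\frac1{256}.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Take $m=n$ and $f(x,\xi)=a\|x\|^2-B(x,\rho(\xi),\rho(\xi))$. For a typical pair, the smoothness bounds are $O(1)$. Rotation invariance gives
\[
F(x)=a\|x\|^2-a\ip{\bar u}x,\qquad\bar u=\E\|\rho(\xi)\|^2\Big(u+\frac{\tr A}{am}\Big)=u+o(1).
\]
Thus $F(x)-\min F=a\|x-\bar u/2\|^2$. Consider an $a/100$-optimal point, or an estimate of $\nabla F(0)$ with error $a/10$. Either spans a line on which the projection of $u$ has length at least $1/8$. Each query can be answered by adding $x$ and $\xi$ to $Z$. By Lemma~\ref{lem:hide}, $N$ queries succeed with probability at most $1/4+o(1)$.
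\end{proof}

\subsection{A Chain of Hidden Vectors}
We now force the algorithm to solve $T=\lfloor1/a\rfloor$ such problems in sequence. Let $m=\lfloor n/3\rfloor$ and $\alpha=m/n$. Write $x=(w,v,z)$ with $v,z\in\R^m$. Draw uniformly random orthonormal vectors $e_1,\dots,e_T$ in the $w$-space. Independently draw pairs $(u_j,A_j)$ as above, with forms $B_j$, for $0\le j<T$.

Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,1/2]$ and to $\pi/2$ on $[1,\infty)$. Put $\Gamma=\sin^2\vartheta$ and $\Gamma_0(r)=\Gamma(4r-3/2)$, so that $\Gamma_0=0$ on $(-\infty,1/2]$ and $\Gamma_0=1$ on $[5/8,\infty)$. Fix a smooth nondecreasing function $h$ that vanishes on $(-\infty,1/4]$, is constant on $[2,\infty)$, and has $h'\ge1$ on $[1/2,1]$. With $R=C_R\sqrt T$, put
\[
t_0=1,\qquad t_k=\ip{e_k}{R\rho(w/R)},\qquad\omega_j=\Gamma(t_j)\prod_{k=j+1}^T(1-\Gamma(t_k)).
\]
The weights $\omega_0,\dots,\omega_T$ sum to one and select the last large coordinate of $t$. Define
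\begin{align*}
H_0(w,v)&=\frac\alpha2\|v\|^2+\frac\kappa4\|w\|^2-\lambda\sum_{k=1}^Th(t_k)-\kappa\sum_{j<T}\omega_j\,\Gamma_0(\ip{u_j}{\rho(v)})\arctan t_{j+1},\\
\varphi(w,v,z)&=aH_0(w,v)+C_z\|z\|^2-\sum_{j<T}\omega_jB_j(\rho(v),\rho(z),\rho(z)),
\end{align*}
and let $F(x)=\E\varphi(x+\xi)$. We choose the absolute constants in this order: $\kappa$ small, then $\lambda$, $C_R$, and $C_z$ large, and then $c$ small. The last term of $H_0$ exposes $e_{j+1}$ only after $u_j$ has been found.

\begin{lemma}\label{lem:chain}
Suppose that all pairs are typical. Then $F(0)-\inf F=O(1)$, and $\|D^j\varphi\|=O_j(1)$ for $j\ge2$. Moreover, $\|\nabla F(x)\|\le ca$ implies $t_T\ge1/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:weights} and $aT\le1$, the function $\varphi$ is a nonnegative quadratic form of bounded norm plus a function whose value and derivatives are bounded. This gives the first two claims. Now suppose that $\|\nabla F(w,v,z)\|\le ca$.

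\emph{Removing $z$.} The function $F$ is even in $z$, and $\nabla_z^2F\succeq I$ when $C_z$ is large. Thus $\|z\|\le ca$, and $\|\nabla F(w,v,0)\|=O(ca)$. Averaging over the $z$-component of $\xi$ gives
\[
\E B_j(\cdot,\rho(\xi_z),\rho(\xi_z))=\alpha au_j+O(n^{-1/2}).
\]
Put $H=H_0-\alpha\sum_{j<T}\omega_j\ip{u_j}{\rho(v)}$. Since $n^{-1/2}=o(a)$, we obtain
\begin{equation}\label{eq:avg}
\|\E\nabla H(w+\xi_w,v+\xi_v)\|=O(c)+o(1).
\end{equation}

\emph{Removing the smoothing.} The nonquadratic part of $H$ has $v$-gradient at most $1.01\alpha+O(\kappa)$, and $w$-gradient $O(\lambda\sqrt T)$ uniformly in $R$. Hence \eqref{eq:avg} forces $\|v\|\le2$ and, for large $C_R$, $\|w\|\le R$.

With probability $1-e^{-\Omega(n)}$, both $\xi_w$ and $\xi_v$ have norm at most $1$. Both soft projections are the identity in this neighborhood of $(w,v)$. There the nonquadratic part has bounded Hessian and depends only on the projection onto the span of the $e_k$ and $u_j$, which has dimension at most $2T$. The expectation in \eqref{eq:avg} therefore differs from $\nabla H(w,v)$ by $O(\sqrt{T/n}+\sqrt Te^{-\Omega(n)})$. For small $c$ and $a$, we conclude that
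\[
\|\nabla H(w,v)\|<\kappa/4 .
\]

\emph{Following the chain.} If some $t_k$ with $k\ge1$ lies in $[1/2,1]$, then $\partial_{e_k}H\le O(1)-\lambda\le-1$, which is impossible. So the weights are locally constant. They put mass one on the last index $j$ with $t_j\ge1$.

Suppose that $t_T<1/2$. Then $j<T$ and $t_{j+1}<1/2$. Since $\nabla_vH=\alpha(v-u_j)+O(\kappa)$, we have $\|v-u_j\|\le1/4$, and hence $\ip{u_j}v>5/8$. Therefore
\[
\partial_{e_{j+1}}H\le\frac\kappa2t_{j+1}-\frac\kappa{1+t_{j+1}^2}\le-\frac\kappa4,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
We simulate the oracle while maintaining a level $\ell$, initially $0$. At level $\ell$ we have disclosed $e_1,\dots,e_\ell$ and all pairs with index less than $\ell$. We have also revealed a subspace $Z$ for the pair $\ell$, which is $\{0\}$ when the level begins.

On a query $(w,v,z)$, add $v$ and $z$ to $Z$. If now $\|\Pi_Zu_\ell\|\ge1/8$, disclose $(u_\ell,A_\ell)$ and $e_{\ell+1}$, and pass to the next level. The simulation ends at level $T$.

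Call a query made at level $\ell$ \emph{lucky} if $t_k\ge1/4$ for some $k>\ell$. Near any other query, $h(t_k)$ and $\Gamma(t_k)$ vanish for all $k>\ell$. So only terms with $j\le\ell$ remain, and their weights are known. The required derivatives of the $B_\ell$ term are determined by the revealed subspace. If the level does not increase, then $\ip{u_\ell}{\rho(v)}<1/2$, and the term containing $t_{\ell+1}$ vanishes near the query. If the level increases, this term has been disclosed. In both cases the answer is a function of the disclosed data. The simulation uses this function for every query, so it agrees with the true run until the first lucky query.

Consider a simulation with at most $NT/8$ queries. Given the disclosed data, each $e_k$ with $k>\ell$ is uniform on the unit sphere orthogonal to $e_1,\dots,e_\ell$. Hence $\E t_k^2\le16R^2/(m-T)$. The probability of any lucky query is $O(NT^2R^2/m)=O(a^{-5}/n)=o(1)$.

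When a level begins, its pair is independent of the past. By Lemma~\ref{lem:hide}, the expected number of levels that are completed in at most $N$ queries each is at most $T/4$. Reaching level $T$ within the budget requires at least $7T/8$ such levels, which has probability at most $2/7$.

If level $T$ is not reached and no query is lucky, then the output has $t_T<1/4$. All pairs are typical with probability $1-o(1)$. By Lemma~\ref{lem:chain}, the success probability is at most $2/7+o(1)$. Since $NT=\Omega(a^{-3})$, the theorem follows.
\end{proof}

\appendix
\section{Auxiliary Lemmas}\label{app}
\subsection{Derivative Bounds Independent of the Dimension}\label{app:calc}
Let $u(q,y)$ be smooth, and allow it to depend on parameters $s,\sigma,\theta\in[0,1]$. We write $u\in\cC^r$ if
\[
\|D_z^j\partial_\sigma^lu\|\le C(1+\|q\|)^C\qquad(0\le j\le r,\ l\ge0,\ \|y\|\le1),
\]
where $C$ depends only on $K$ and $l$. The class is preserved by $\partial_\sigma$ and by integration in $\theta$.

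\begin{lemma}\label{lem:calc}
Let $r\ge2$ and $u,v\in\cC^r$. Then $\nabla_qu\cdot\nabla_qv\in\cC^{r-1}$, $\cL u\in\cC^{r-2}$, $\E u\in\cC^r$, and
\[
\cL^{-1}u=\int_0^\infty(e^{-t\cL}u-\E u)\,dt\in\cC^{r-1}.
\]
\end{lemma}
\begin{proof}
The first claim follows from the Leibniz rule and Cauchy--Schwarz. For the second, $\hbar\Delta_qu=\frac1n\sum_i\partial_{q_i}^2u$ is an average of second derivatives in unit directions, and $q\cdot\nabla_qu$ is handled by the Leibniz rule. The third holds because each moment of $\|\xi\|$ is bounded independently of $n$.

For the last claim, Mehler's formula gives
\[
e^{-t\cL}u-\E u=\E_\xi\big[u(e^{-t}q+\sqrt{1-e^{-2t}}\,\xi,y)-u(\xi,y)\big].
\]
Differentiate $j\le r-1$ times in unit directions $(v_q,v_y)$. In the first term, $D^ju$ is applied to directions $(e^{-t}v_q,v_y)$, and in the second to $(0,v_y)$. These differ by at most $e^{-t}$. The two base points differ by at most $e^{-t}(\|q\|+\|\xi\|)$. The bounds on $D^ju$ and $D^{j+1}u$ therefore bound the expected difference by $Ce^{-t}(1+\|q\|)^C$, which is integrable in $t$.
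\end{proof}

\subsection{Tails of the Wave Packet}
\begin{lemma}\label{lem:tail}
Let $\psi\in L^2(\gamma)$ be a unit vector corresponding to a Schwartz function. Suppose that $\|\nabla_qS\|\le1/8$ everywhere, and let $d_q=(\hbar\nabla_q-i\nabla_qS)\psi$. Then
\[
\|\mathbf 1_{\|q\|>3}\psi\|\le12\|d_q\|+3e^{-n/2}.
\]
\end{lemma}
\begin{proof}
Write $r=\|q\|$. Put $k(r)=\max\{0,\min\{1,e^{n(r-3)}\}-e^{-n}\}$ and $X=k(r)q/r$. Then $k=0$ for $r\le2$, and $\hbar k'\le k+e^{-n}$. Consequently,
\[
q\cdot X-\hbar\operatorname{div}X\ge k\,(r-1/r-1)-e^{-n}\ge k/2-e^{-n}.
\]
Let $I=\int k|\psi|^2d\gamma$. Gaussian integration by parts and $k^2\le k$ give
\[
I/2-e^{-n}\le2\operatorname{Re}\int\bar\psi\,X\cdot(d_q+i\psi\nabla_qS)\,d\gamma\le2\sqrt I\,\|d_q\|+I/4 .
\]
Hence $\sqrt I\le8\|d_q\|+2e^{-n/2}$. The claim follows because $k\ge1/2$ for $r\ge3$.
\end{proof}

\subsection{Derivatives of the Weights}
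\begin{lemma}\label{lem:weights}
Regard the weights $\omega_j$ as functions of $t\in\R^T$. For every unit vector $v$ and every $l\ge0$, we have $\sum_j|\partial_v^l\omega_j|\le C_l$, where $C_l$ does not depend on $T$.
\end{lemma}
\begin{proof}
For uniform $r\in\{\pm1\}^T$, let $\Psi_t(r)=\exp(i\sum_k\vartheta(t_k)r_k)$. Let $\Pi_j$ project onto the Walsh characters whose largest index is $j$, with $\Pi_0$ projecting onto the constants. Expanding the product gives $\omega_j=\|\Pi_j\Psi_t\|^2$.

Each derivative $\partial_v^l\Psi_t$ is $\Psi_t$ times a fixed polynomial in the sums $\sum_k\vartheta^{(i)}(t_k)v_k^ir_k$ for $1\le i\le l$. The coefficient vectors have bounded Euclidean norm. By Khintchine's inequality, $\|\partial_v^l\Psi_t\|=O_l(1)$. The Leibniz rule and Cauchy--Schwarz now give
\[
\sum_j|\partial_v^l\omega_j|\le\sum_{i=0}^l\binom li\|\partial_v^i\Psi_t\|\,\|\partial_v^{l-i}\Psi_t\|\le C_l .\qedhere
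\]
\end{proof}

\subsection{Existing Lemmas}\label{app:neon}
\begin{lemma}[{\cite[Theorem 1]{AL}}]
Let $\bar f$ be the average of finitely many functions on $\R^n$, each with 1-Lipschitz gradient and Hessian. Given $x$, $\lambda\in(0,1]$, and $\beta\in(0,1)$, a classical algorithm uses $O(\lambda^{-2}\log^2(n/\beta))$ gradients of these functions and, with probability at least $1-\beta$, either correctly certifies $\nabla^2\bar f(x)\succeq-\lambda I$ or returns a unit vector $v$ with $v^T\nabla^2\bar f(x)v\le-\lambda/2$.
\end{lemma}
To obtain NegativeCurvature, fix finitely many points $\xi_i$ whose empirical measure is within $\sqrt\epsilon/20$ of $\gamma$ in 1-Wasserstein distance. This takes no queries. The average of the Hessians $\nabla_x^2f(x,\xi_i)$ is then within $\sqrt\epsilon/20$ of $\nabla^2F(x)$. Apply the lemma to the functions $f(\cdot,\xi_i)$ with $\lambda=0.9\sqrt\epsilon$.

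\end{document}
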